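# A sharp complexity threshold for pointwise density estimation for McKean–Vlasov SDEs in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case cost of evaluating the density of a $d$-dimensional McKean–Vlasov SDE at time $T$, at a prescribed point, to relative accuracy $\epsilon$. The equation starts at the origin and has additive noise $\sigma\,dW$. Its kernel is $L$-Lipschitz, satisfies a mild bound at the origin, and has second derivative in the state bounded by $M$. The point lies within the typical distance $\sigma\sqrt{dT}$ of the origin. For small $LT$ we prove that the cost has a sharp threshold at
$$T_c=\Big(\frac{9\,j_{2/3}^2}{16\,M\sigma\sqrt d}\Big)^{2/3},$$
where $j_{2/3}$ is the first positive zero of the Bessel function $J_{2/3}$. When $T$ is any fixed factor below $T_c$, the cost is polynomial in $d$ and $1/\epsilon$. When $T$ is any fixed factor above $T_c$, the optimal cost of randomised algorithms is $\exp(\Theta(L^2d\,T(T-T_c)))$, up to polynomial factors. Above the threshold the problem is also NP-hard for explicitly given kernels. For fixed $L,M,\sigma$ and large $d$, the smallness of $LT$ is automatic near $T_c$.

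## 1 Introduction

Diffusions whose coefficients depend on their own law go back to McKean [16]. They describe the limit of many weakly interacting particles [21]. Let $W$ be a $d$-dimensional Brownian motion, let $\sigma>0$, and consider
$$dX_t=\int\bar b(X_t,z)\,\mu_t(dz)\,dt+\sigma\,dW_t,\qquad \mu_t=\mathrm{Law}(X_t),\qquad X_0=0. \tag{1.1}$$
The density $\mu_t(y)$ solves the nonlinear Fokker–Planck equation
$$\partial_t\mu_t=\frac{\sigma^2}{2}\Delta\mu_t-\operatorname{div}\Big(\mu_t\int\bar b(\cdot,z)\,\mu_t(dz)\Big).$$

For Lipschitz kernels and any fixed horizon, expectations of Lipschitz functions of $X_T$ can be computed at a cost polynomial in $d$ and $1/\epsilon$ [13, 18]. Less is known about the density. It has been approximated by smoothed particle systems [1, 12], by the Euler scheme [23], and by projection on an orthonormal basis [2].

Belomestny, Szpruch and Tan [3] combined projection with iterative multilevel Monte Carlo. Assuming exponential decay of the Hermite coefficients, they obtained the cost $O(\epsilon^{-2}|\log\epsilon|^5)$ in $L^2$, and they raised the possibility of polynomial dependence on $d$. Their expansion of order $K$ has $(K+1)^d$ terms, however, so it does not provide such dependence. For ordinary SDEs, forward–reverse estimators [17] and the recent exact constructions of Blanchet, Jin and Liu [4] are likewise results for fixed dimension. The rejection constant in [4], for example, contains the factor $(4/3)^{d/2}$.

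Our aim is to decide when polynomial dependence on $d$ is possible for any method. Density values vary exponentially with $d$, so we ask for relative accuracy at a given point, as a likelihood computation does. We assume that

- $\bar b$ is $L$-Lipschitz in each variable, and $|\bar b(0,0)|\le L\sigma\sqrt{dT}$;
- the second derivative of $\bar b$ in its first variable has norm at most $M$;
- the evaluation point satisfies $|y|\le\rho\sigma\sqrt{dT}$.

We first sketch the idea. After rescaling, only two parameters of the kernel remain:
$$\lambda=LT,\qquad m=M\sigma\sqrt d\,T^{3/2}. \tag{1.2}$$
The density is a Gaussian density times $\mathbb Ee^{dA}$. Here $A=\int_0^1\beta\cdot U_t\,dt$, where $\beta$ is the drift and $U_t$ is the velocity that steers a path to $y$. Deforming the path by $h$ costs $\frac12\int|h'|^2$. For small $\lambda$, its second-order effect on $A$ is essentially $\frac12\int D^2\beta[h,h]\cdot U_t\,dt$. In high dimension, $|U_t|$ concentrates. For the most distant admissible points it is close to
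$$\omega_\rho(t)=\sqrt{\rho^2+\frac t{1-t}}.$$
The integral over paths should therefore be log-concave when $m$ is below
$$m_*=m_*(\rho)=\min_{0\neq h\in H^1_0(0,1)}\frac{\int_0^1h'(t)^2\,dt}{\int_0^1\omega_\rho(t)h(t)^2\,dt}. \tag{1.3}$$

Log-concavity is in general only sufficient for efficient computation. We show that here (1.3) is the exact limit for all algorithms. Put $T_c=(m_*/(M\sigma\sqrt d))^{2/3}$. Suppose that $T/T_c$ is bounded away from $1$ and that $LT$ is small enough, depending on $\rho$ and on this margin. Then the following holds (Corollary 1).

- For $T<T_c$, the cost is polynomial in $d$ and $1/\epsilon$.
- For $T>T_c$, the optimal cost is $\exp(\Theta(L^2d\,T(T-T_c)))$, up to polynomial factors.

For $\rho=1$ we have $T_c\approx3.45\,(M\sigma)^{-2/3}d^{-1/3}$. Thus, for fixed $L,M,\sigma,\epsilon$ and $d\to\infty$, the cost is polynomial at $0.99\,T_c$ and is $\exp(\Theta(d^{1/3}))$ at $1.01\,T_c$. At any fixed horizon it is at least exponential in $d$. These lower bounds are unconditional. Theorem 5 shows that the same threshold marks the onset of NP-hardness when the kernel is given by a formula.

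Several tools come from earlier work. The guided process and its weight are due to Clark [6] and Delyon and Hu [8]. Langevin sampling of conditioned paths appears in [20], and the use of the driving noise as coordinates in [11]. Thermodynamic integration is classical [10]; see [5] for normalising constants of log-concave densities. Hiding one of exponentially many disjoint bumps is a standard way to prove oracle lower bounds; see, for example, [15]. The form of our result resembles the threshold of Weitz [22] and Sly [19] for the hard-core model. To our knowledge, the threshold (1.3), the drifts that attain it, and the matching bounds above it are new.

## 2 Guided representation of the density

**Scaling.** Replace $X_t$ by $X_{Tt}/(\sigma\sqrt{dT})$. Relative errors in the density are unchanged, and (1.1) becomes
$$dX_t=\beta(t,X_t)\,dt+d^{-1/2}dW_t,\qquad\beta(t,x)=\int\bar b(x,z)\,\mu_t(dz),\qquad X_0=0, \tag{2.1}$$
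on $[0,1]$, with a rescaled kernel. We want $\mu_1(y)$ for $|y|\le\rho$. With $\lambda,m$ as in (1.2), the assumptions read as follows.

**(Lip)** $|\bar b(0,0)|\le\lambda$ and $|\bar b(x,z)-\bar b(x',z')|\le\lambda(|x-x'|+|z-z'|)$.

**(Ker-Reg)** $\bar b(\cdot,z)\in C^2$ and $|D_x^2\bar b(x,z)[h,h]|\le m|h|^2$ for all $x,z,h$.

We denote this class of kernels by $\mathcal K_d(\lambda,m)$. Throughout, $d\ge2$, $0<\lambda\le10^{-3}$ and $0<\epsilon\le1/4$.

**Remark 1.** Vector norms are Euclidean and matrix norms are operator norms. The constants $c,C$, with or without subscripts, depend at most on $\rho$. We use the following concentration inequality [14]. If $\pi\propto e^{-V}$ with $D^2V\succeq\alpha I$, and $f$ is $\ell$-Lipschitz, then
$$\pi\big(e^{f-\pi(f)}\big)\le e^{\ell^2/(2\alpha)}. \tag{2.2}$$
It also holds for Wiener measure, with $\alpha=1$ and the Cameron–Martin norm.

Under (Lip), equation (2.1) has a unique strong solution [21]. Since $\|X_t\|_{L^2}\le1+\lambda+2\lambda\sup_r\|X_r\|_{L^2}$, we have $\|X_t\|_{L^2}\le2$, and then $\|X_t-X_{t'}\|_{L^2}\le2|t-t'|^{1/2}$. Hence
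$$|\beta(t,x)|\le\lambda(3+|x|),\qquad|\beta(t,x)-\beta(t',x')|\le\lambda|x-x'|+2\lambda|t-t'|^{1/2}. \tag{2.3}$$

The weight $\omega_\rho$ is integrable and $H_0^1$ embeds compactly in $C[0,1]$. So (1.3) has a minimiser $h_*\ge0$, which we normalise by $\max h_*=1$.

**Example 1.** For $\rho=1$ the weight is $\omega_1(t)=(1-t)^{-1/2}$. By Bessel's equation,
$$h(t)=\sqrt{1-t}\;J_{2/3}\big(j_{2/3}(1-t)^{3/4}\big)$$
solves $-h''=\frac9{16}j_{2/3}^2\,\omega_1h$. It belongs to $H_0^1$ and is positive on $(0,1)$, so it cannot be orthogonal to $h_*$. Therefore
$$m_*(1)=\tfrac9{16}\,j_{2/3}^2\approx6.41.$$

**The guided process.** For $y\in\mathbb R^d$ and $t<1$, define
$$dY_t=(\beta(t,Y_t)+U_t)\,dt+d^{-1/2}dW_t,\qquad U_t=\frac{y-Y_t}{1-t},\qquad Y_0=0.$$
Then
$$U_t=G_t-\int_0^t\frac{\beta(r,Y_r)}{1-r}\,dr,\qquad G_t=y-d^{-1/2}\int_0^t\frac{dW_r}{1-r}. \tag{2.4}$$
Set
$$A=\int_0^1\beta(t,Y_t)\cdot U_t\,dt,\qquad\Xi=\sup_{t<1}\,(1-t)^{3/4}\big||G_t|-\omega_{|y|}(t)\big|.$$

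**Lemma 1.** *For all $y$ and all $r\ge0$, we have $\mathbb P(\Xi>r)\le Ce^{-dr^2/4}$ with an absolute constant $C$.*

*Proof.* In the time $\tau=t/(1-t)$, the process $G$ is a Brownian motion started at $y$ with covariance $I/d$. Write $\omega^2=|y|^2+\tau$. Then $|G|^2-\omega^2$ is a martingale with second moment at most $4\tau\omega^2/d$.

On $\tau\in[2^i,2^{i+1}]$, $i\in\mathbb Z$, the function $\omega$ varies by a factor of at most $\sqrt2$. We also have $||G|-\omega|\le||G|^2-\omega^2|/\omega$. By Doob's inequality, the expected supremum of $||G|-\omega|$ over this interval is at most $8\cdot2^{i/2}/\sqrt d$. Summing with the weights $(1+2^i)^{-3/4}$ gives $\mathbb E\Xi\le C/\sqrt d$.

As a function of $W$, the variable $\Xi$ is $d^{-1/2}$-Lipschitz in the Cameron–Martin norm. So (2.2) gives $\mathbb P(\Xi>\mathbb E\Xi+r)\le e^{-dr^2/2}$, and the claim follows. ∎

Let $g_s$ denote the density of $N(0,sI/d)$.

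**Lemma 2.** *Assume (Lip) and put $R=3+|y|+\Xi$. Then*
$$|\beta(t,Y_t)|\le3\lambda R,\qquad|U_t|\le\frac{2R}{(1-t)^{3/4}},\qquad|U_t-G_t|\le\frac{3\lambda R}{(1-t)^{3/4}}. \tag{2.5}$$
*The law $\mu_1$ has the continuous density*
$$\mu_1(y)=g_1(y)\,\mathbb Ee^{dA}. \tag{2.6}$$
*For $|y|\le\rho$, we have $\mathbb Ee^{dA}\ge e^{-C\lambda d}$ and $\mathbb Ee^{2dA}\le Ce^{C\lambda d}$.*

*Proof.* Let $\bar u=\sup_{r\le t}(1-r)^{3/4}|U_r|$. By (2.3), $|\beta(r,Y_r)|\le\lambda(R+\bar u)$ for $r\le t$. Moreover $(1-r)^{3/4}|G_r|\le R$ and $(1-r)^{3/4}\log\frac1{1-r}\le1$. Thus (2.4) gives $\bar u\le R+\lambda(R+\bar u)$. Hence $\bar u\le2R$, and (2.5) follows.

Let $A_t$ be the integral defining $A$, stopped at $t$. By (2.5),
$$|A_t|,\,|A|\le24\lambda R^2,\qquad|A-A_t|\le24\lambda R^2(1-t)^{1/4}. \tag{2.7}$$
The two moment bounds follow from Jensen's inequality and Lemma 1, because $96\lambda<1/8$.

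Put $u_r=(y-X_r)/(1-r)$. Itô's formula gives
$$\frac{g_{1-t}(y-X_t)}{g_1(y)}=\exp\Big(d\int_0^t\beta(r,X_r)\cdot u_r\,dr\Big)\exp\Big(\sqrt d\int_0^tu_r\cdot dW_r-\frac d2\int_0^t|u_r|^2dr\Big).$$
For $t<1$ the last factor is a martingale, since both $\beta$ and $u$ grow linearly in the state. Girsanov's theorem yields
$$\mathbb E\,g_{1-t}(y-X_t)=g_1(y)\,\mathbb Ee^{dA_t}.$$
The left side is the continuous density of $X_t+d^{-1/2}(W_1-W_t)$, which tends to $X_1$ as $t\to1$. By (2.7) and Lemma 1, the right side converges locally uniformly in $y$. This proves (2.6). ∎

**Particle approximation.** Let $\hat X^1,\dots,\hat X^N$ be the Euler scheme with step $1/N$ for the $N$-particle system of (2.1). Set
$$\hat\beta(t,x)=\frac1N\sum_{i=1}^N\bar b\big(x,\hat X^i_{\lfloor Nt\rfloor/N}\big).$$

**Lemma 3.** *Assume (Lip). For $t\in[0,1]$ and $r\ge1$,*
$$\mathbb E\sup_{|x|\le r}|\hat\beta(t,x)-\beta(t,x)|\le C\lambda r\sqrt{d/N}.$$

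*Proof.* Let $X^i$ be independent solutions of (2.1) driven by the Brownian motions of the particles. By conditional independence,
$$\Big\|\frac1N\sum_l\bar b(X_t^i,X_t^l)-\beta(t,X_t^i)\Big\|_{L^2}\le\frac C{\sqrt N}.$$
The time regularity of $X$ and Gronwall's lemma then give $\|\hat X^i_{\lfloor Nt\rfloor/N}-X^i_t\|_{L^2}\le C/\sqrt N$. So we may replace the particles by the $X_t^i$, at the price $C\lambda/\sqrt N$.

By symmetrisation it remains to bound the supremum of $N^{-1}\sum_i\varepsilon_i\,v\cdot\bar b(x,X_t^i)$ over $|x|\le r$ and $|v|\le1$, where the $\varepsilon_i$ are independent signs. Given the $X_t^i$, this process is subgaussian for the metric
$$\lambda N^{-1/2}\big(|x-x'|+\bar r|v-v'|\big),\qquad\bar r^2=\frac1N\sum_i(1+r+|X_t^i|)^2.$$
Dudley's entropy bound in dimension $2d$ gives $C\lambda\bar r\sqrt{d/N}$, and $\mathbb E\bar r\le4r$. ∎

### 2.1 Weak error analysis

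We now replace $\mathbb Ee^{dA}$ by a finite-dimensional integral. In the time $s=1/(1-t)$,
$$dU=dG-s^{-1}\beta\,ds,\qquad A=\int_1^\infty s^{-2}\,\beta\cdot U\,ds. \tag{2.8}$$
Fix $\eta_0\in(0,1]$ and a large constant $C_0$. Define
$$\eta=\max\Big\{\eta_0,\sqrt{C_0\log(2/\epsilon)/d}\Big\},\qquad K=4+\rho+\eta,\qquad S=\big\lceil(C_0dK^2/\epsilon)^4\big\rceil.$$
Note that $K\le C\eta/\eta_0$ and $\eta\ge d^{-1/2}$. We take
$$N=S^{26},\qquad\Delta=S^{-8},\qquad n=S^9,\qquad s_j=1+j\Delta,\qquad t_j=1-1/s_j.$$

Let $\Omega_0$ be the event that $|\hat\beta(t_j,x)-\beta(t_j,x)|\le\lambda S^{-2}$ for all $j<n$ and $|x|\le3K$. Lemma 3 and a union bound give $\mathbb P(\Omega_0)\ge0.95$.

Choose a $C^2$ radial map $\Pi_j:\mathbb R^d\to\mathbb R^d$ that is the identity for $|u|\le\omega_\rho(t_j)+2\eta s_j^{3/4}$ and satisfies
$$|\Pi_j|\le\omega_\rho(t_j)+3\eta s_j^{3/4},\qquad\|D\Pi_j\|\le1,\qquad\|D^2\Pi_j\|\le C\eta^{-1}s_j^{-3/4}.$$
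It suffices to let the slope of the radial profile fall from $1$ to $0$ over an interval of length $\eta s_j^{3/4}$. Put
$$f_j(u)=\hat\beta(t_j,y-u/s_j),\qquad V_j(u)=s_j^{-2}\,f_j(\Pi_j(u))\cdot\Pi_j(u).$$
For $\xi=(\xi_1,\dots,\xi_n)\in\mathbb R^{nd}$, define
$$u_0=y,\qquad u_{j+1}=u_j-\Delta s_j^{-1}f_j(u_j)+\sqrt\Delta\,\xi_{j+1},\qquad F(\xi)=\Delta\sum_{j<n}V_j(u_j). \tag{2.9}$$

On the range of $\Pi_j$ we have $|u|\le3Ks_j^{3/4}$. On $\Omega_0$ we also have $|f_j(u)|\le4\lambda K$ there. Since $f_j$ is $\lambda/s_j$-Lipschitz, on $\Omega_0$
$$|V_j|\le12\lambda K^2s_j^{-5/4},\qquad\operatorname{Lip}(V_j)\le7\lambda Ks_j^{-2},\qquad|F|\le C\lambda K^2. \tag{2.10}$$

**Theorem 1.** *Assume (Lip), $|y|\le\rho$ and $\lambda\le c\eta_0^2$. Let $\xi\sim N(0,I/d)$ be independent of the particles, and let $Z=\mathbb E_\xi e^{dF(\xi)}$. Then, on $\Omega_0$,*
$$\big|Z/\mathbb Ee^{dA}-1\big|\le\epsilon.$$

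*Proof.* Fix the particles and realise $\xi$ by $\sqrt\Delta\,\xi_{j+1}=G_{t_{j+1}}-G_{t_j}$. Let $\Omega_1$ be the event that $\Xi\le\eta/2$ and that $|G_t-G_{t_j}|\le S^{-2}$ for all $t\in[t_j,t_{j+1}]$ and $j<n$. Lemma 1 and the reflection principle in each coordinate give
$$\mathbb P(\Omega_1^c)\le Ce^{-d\eta^2/16}+4nd\,e^{-S^4/2}\le Ce^{-d\eta^2/16}.$$

*Error on $\Omega_1$.* Here $R\le K$, and $3\lambda K\le\eta/2$. By (2.5),
$$|Y_t|\le3K,\qquad|U_t|\le\omega_\rho(t)+\eta s^{3/4}.$$
On each grid interval, $U$ and $Y$ vary by at most $CS^{-2}$. By (2.3) and the definition of $\Omega_0$,
$$|\beta(t,Y_t)-f_j(U_{t_j})|\le CS^{-2}\qquad\text{for }t\in[t_j,t_{j+1}].$$
Comparing (2.8) with (2.9), the errors $e_j=|u_j-U_{t_j}|$ satisfy
$$e_{j+1}\le(1+\lambda\Delta s_j^{-2})e_j+C\Delta S^{-2}.$$
Since $n\Delta=S$, we get $\max_je_j\le C/S\le\eta$. In particular $\Pi_j(u_j)=u_j$.

The integral in (2.8) over $[1,s_n]$ therefore differs from $F$ by at most $CK^2/S$. By (2.7), the rest of the integral is at most $CK^2S^{-1/4}$. Thus $d|A-F|\le\epsilon/4$ on $\Omega_1$ if $C_0$ is large, which contributes a relative error of at most $\epsilon/2$.

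*Error off $\Omega_1$.* By Cauchy–Schwarz, Lemma 2 and (2.10),
$$\frac{\mathbb E[(e^{dA}+e^{dF})\mathbf 1_{\Omega_1^c}]}{\mathbb Ee^{dA}}\le Ce^{C\lambda K^2d-d\eta^2/32}\le Ce^{-d\eta^2/64}\le\frac\epsilon2.$$
The second inequality uses $K\le C\eta/\eta_0$ and $\lambda\le c\eta_0^2$. ∎

## 3 Main estimate for the algorithm

The next result identifies the leading constant in the Hessian of $F$.

**Theorem 2.** *Let $\bar b\in\mathcal K_d(\lambda,m)$ and $|y|\le\rho$. On $\Omega_0$ we have $|\nabla F|\le C\lambda K$ everywhere. If moreover $\eta\le1$ and $m\le2m_*$, then everywhere*
$$\|D^2F\|\le\frac m{m_*}+C\Big(\eta+\frac\lambda\eta\Big).$$

*Proof.* Fix a unit vector $\zeta\in\mathbb R^{nd}$ and put $q_j=\sqrt\Delta\sum_{i\le j}\zeta_i$, so that $|q_j|\le\sqrt{s_j}$. The first two derivatives of $u_j$ in the direction $\zeta$ satisfy
$$u_j'=q_j-\Delta\sum_{i<j}s_i^{-1}Df_i[u_i'],\qquad u_j''=-\Delta\sum_{i<j}s_i^{-1}\big(Df_i[u_i'']+D^2f_i[u_i',u_i']\big).$$
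We have $\|Df_i\|\le\lambda/s_i$ and $|D^2f_i[h,h]|\le m|h|^2/s_i^2$. Induction on $j$ gives
$$|u_j'|\le2\sqrt{s_j},\qquad|u_j'-q_j|\le6\lambda,\qquad|u_j''|\le Cm. \tag{3.1}$$
Together with (2.10), this yields $|DF[\zeta]|\le C\lambda K$.

Now let $\eta\le1$ and $m\le2m_*$. The Hessian of $u\mapsto s_j^{-2}f_j(u)\cdot u$ has norm at most $m|u|s_j^{-4}+2\lambda s_j^{-3}$. Composing with $\Pi_j$ gives
$$\|D^2V_j\|\le m\,\omega_\rho(t_j)s_j^{-4}+C\Big(\eta+\frac\lambda\eta\Big)s_j^{-11/4}.$$
Since $D^2F[\zeta,\zeta]=\Delta\sum_j\big(D^2V_j[u_j',u_j']+\nabla V_j\cdot u_j''\big)$, the bounds (2.10) and (3.1) imply
$$|D^2F[\zeta,\zeta]|\le m\,\Delta\sum_{j<n}\omega_\rho(t_j)s_j^{-4}|q_j|^2+C\Big(\eta+\frac\lambda\eta\Big). \tag{3.2}$$

Let $q(s)$ interpolate the $q_j$ linearly and be constant after $s_n$. Then $q(1)=0$ and $\int_1^\infty|q'|^2ds=1$. On $[s_j,s_{j+1}]$ we have $|q(s)-q_j|\le\sqrt\Delta$ and $s\le(1+\Delta)s_j$. Also $\omega_\rho$ is increasing and is at most $C\sqrt s$. Hence
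$$\Delta\sum_{j<n}\omega_\rho(t_j)s_j^{-4}|q_j|^2\le\int_1^\infty\omega_\rho(1-1/s)\,s^{-4}|q(s)|^2ds+C\sqrt\Delta.$$

Put $h(t)=(1-t)\,q(1/(1-t))$, which vanishes at both endpoints. The last integral equals $\int_0^1\omega_\rho|h|^2dt$. Furthermore,
$$\int_0^1|h'|^2dt=\int_1^\infty\frac{|sq'-q|^2}{s^2}\,ds=\int_1^\infty\Big(|q'|^2-\Big(\frac{|q|^2}s\Big)'\Big)ds=1.$$
Applying (1.3) to each coordinate of $h$ gives $\int\omega_\rho|h|^2\le1/m_*$. Since $\sqrt\Delta\le\eta$, the claim follows from (3.2). ∎

### 3.1 Algorithm

For $\theta\in[0,1]$, let
$$H_\theta(\xi)=\tfrac12|\xi|^2-\theta F(\xi),\qquad\pi_\theta\propto e^{-dH_\theta}.$$
Differentiating $\log\mathbb E_\xi e^{\theta dF}$ in $\theta$ shows that, for any $\vartheta\in[0,1]$,
$$\log Z=d\int_0^\vartheta\pi_\theta(F)\,d\theta+\log\pi_\vartheta\big(e^{(1-\vartheta)dF}\big). \tag{3.3}$$
We choose $\vartheta$ so that $H_\theta$ is strongly convex for $\theta\le\vartheta$, and use importance sampling for the remaining factor. By Lemma 2 there is a constant $C_1$ with $|\log\mathbb Ee^{dA}|\le C_1d$.

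**Algorithm 1.** *Input:* $y$, $\epsilon$, $\vartheta$, a step size $\gamma$ and integers $N_1,N_2,N_3$. *Output:* an estimate of $\mu_1(y)$.

1. Simulate the particle system. This defines $F$ through (2.9).
2. Draw $\theta_1,\dots,\theta_{N_1}$ independently and uniformly from $[0,\vartheta]$.
3. Produce independent approximate samples $\xi^{(i)}$ of $\pi_{\theta_i}$ and $\tilde\xi^{(i)}$ of $\pi_\vartheta$. For each, start at $0$ and make $N_2$ steps
$$\xi\leftarrow\xi-\gamma\nabla H_\theta(\xi)+\sqrt{2\gamma/d}\;N(0,I).$$
4. Compute
$$\hat\ell=\frac{d\vartheta}{N_1}\sum_iF(\xi^{(i)})+\log\Big(\frac1{N_1}\sum_ie^{(1-\vartheta)dF(\tilde\xi^{(i)})}\Big).$$
5. Repeat steps 1–4 independently $N_3$ times. Let $\bar\ell$ be the median, clipped to $[-C_1d,C_1d]$. Return $g_1(y)e^{\bar\ell}$.

## 4 Complexity

An algorithm knows the parameters of the class and may evaluate $\bar b$ at adaptively chosen points. Its cost is the expected number of kernel evaluations, elementary operations on real numbers, and Gaussian or uniform draws. Let $\operatorname{comp}(\epsilon)$ be the least worst-case cost of a randomised algorithm whose output $\hat\mu$ satisfies
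$$\mathbb E\big|\hat\mu/\mu_1(y)-1\big|^2\le\epsilon^2\qquad\text{for all }\bar b\in\mathcal K_d(\lambda,m),\ |y|\le\rho. \tag{4.1}$$
Fix a margin $\delta_0\in(0,1/4)$ and write
$$\delta=1-m_*/m.$$
Below, $\lambda_0>0$ and $C'$ depend only on $\rho$ and $\delta_0$.

**Upper bounds.**

**Theorem 3.** *Let $\lambda\le\lambda_0$.*

*(a) If $m\le(1-\delta_0)m_*$, then $\operatorname{comp}(\epsilon)\le C'(d/\epsilon)^C$.*

*(b) If $\delta\ge\delta_0$, then $\operatorname{comp}(\epsilon)\le C'(d/\epsilon)^C\exp(C\delta\lambda^2d)$.*

*Proof.* Choose $\eta_0$, and then $\lambda_0\le c\eta_0^2$, so that the error term in Theorem 2 is at most $\delta_0/2$ when $\eta=\eta_0$. We first work on $\Omega_0$.

*Choice of $\vartheta$.* Define $\vartheta$ and $\kappa$ as follows.

| Case | Bound on $\lVert D^2F\rVert$ | $\vartheta$ | $\kappa$ |
|---|---|---|---|
| $\eta=\eta_0$ and $m\le(1-\delta_0)m_*$ | $1-\delta_0/2$ | $1$ | $\delta_0/2$ |
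| $\eta=\eta_0$ and $\delta_0\le\delta\le1/4$ | $1+2\delta$ | $1-3\delta$ | $\delta$ |
| $\eta>\eta_0$ or $\delta>1/4$ | not needed | $0$ | $1$ |

In each case $\kappa I\preceq D^2H_\theta\preceq2I$ for $\theta\le\vartheta$. By (2.2), Jensen's inequality and the gradient bound of Theorem 2,
$$\frac{\pi_\vartheta(e^{2(1-\vartheta)dF})}{\pi_\vartheta(e^{(1-\vartheta)dF})^2}\le\Gamma:=\exp\Big(\frac{C(1-\vartheta)^2\lambda^2K^2d}\kappa\Big).$$
If $\eta=\eta_0$, then $K\le5+\rho$. So $\Gamma=1$ in case (a), and $\Gamma\le\exp(C\delta\lambda^2d)$ in case (b). If $\eta>\eta_0$, then $K^2d\le C\eta_0^{-2}\log(2/\epsilon)$, so $\Gamma\le2/\epsilon$ for small $\lambda_0$. It therefore suffices to bound the cost by $C'(d\Gamma/\epsilon)^C$.

*Statistical error.* Take $N_1=\lceil C(d^2K^4+\Gamma)/\epsilon^2\rceil$. If the samples in step 3 were exact, then (2.10), (3.3) and Chebyshev's inequality would give $|\hat\ell-\log Z|\le\epsilon$ with probability at least $0.9$.

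*Sampling error.* We use Theorem 1 of [7]. In our normalisation it states the following. If $\kappa I\preceq D^2H_\theta\preceq2I$ and $\gamma\le1/2$, then the Wasserstein-2 distance from $\pi_\theta$ after $N_2$ steps started at $0$ is at most
$$(1-\kappa\gamma)^{N_2}\,\pi_\theta(|\xi|^2)^{1/2}+4\kappa^{-1}\sqrt{\gamma n}. \tag{4.2}$$
Integration by parts gives $\pi_\theta(\xi\cdot\nabla H_\theta)=n$, so $\pi_\theta(|\xi|^2)\le2n+CK^2$. We can thus make (4.2) smaller than $c\epsilon/(dK\sqrt{N_1})$ with $1/\gamma$ and $N_2$ at most $C'(d\Gamma/\epsilon)^C$.

Moving each sample by at most $r$ changes $\hat\ell$ by at most $CdKr$. Couple the approximate samples with exact ones. By Markov's inequality and a union bound, the two values of $\hat\ell$ differ by at most $\epsilon$ with probability at least $0.95$.

Derivatives of $\bar b$ are not needed. Since $\theta\|D^2F\|\le1$, finite differences with increment $r$ give $\nabla H_\theta$ with error at most $r\sqrt{nd}$. The map $\xi\mapsto\xi-\gamma\nabla H_\theta(\xi)$ is a contraction, so the final sample moves by at most $N_2r\sqrt{nd}$. This is negligible for a polynomially small $r$.

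*Conclusion.* Including $\Omega_0^c$ and applying Theorem 1, one run satisfies $|\hat\ell-\log\mathbb Ee^{dA}|\le4\epsilon$ with probability at least $0.8$. With $N_3=\lceil C(d+\log(1/\epsilon))\rceil$, the median fails this bound with probability at most $\epsilon^2e^{-4C_1d}$. Clipping keeps the squared relative error below $e^{4C_1d}$. By (2.6), the mean squared relative error is at most $C\epsilon^2$, and we replace $\epsilon$ by a constant multiple.

The cost is polynomial in $d,n,N,N_1,N_2,N_3$. Hence it is at most $C'(d\Gamma/\epsilon)^C$. ∎

**Remark 2.** Integrating (4.1) controls the weighted mean squared error used in [3] on the ball. For every weight $w>0$,
$$\mathbb E\int_{|y|\le\rho}|\hat\mu(y)-\mu_1(y)|^2\,\frac{dy}{w(y)}\le\epsilon^2\int_{|y|\le\rho}\mu_1(y)^2\,\frac{dy}{w(y)}.$$

**Lower bounds.** The hard kernels do not depend on $z$. They point towards $y$, so that their second derivative is aligned with $U_t$ and the estimate in Theorem 2 is nearly attained.

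Let $y=(\rho,0,\dots,0)$, let $1\le k<d$, and write $Px=(x_2,\dots,x_{k+1})$. Put
$$C_2=1+20m_*,\qquad a=\frac\lambda{2C_2},\qquad\nu=a^2d.$$
For $Q\in C^2(\mathbb R^k)$ with $|Q|,|\nabla Q|\le C_2$, define
$$b_Q(x)=a^2\,Q(Px/a)\,\mathbf n(x),\qquad\mathbf n(x)=\frac{y-x}{\sqrt{|y-x|^2+a}}. \tag{4.3}$$
Let $\mu^Q$ be the density at time $1$ for this drift. With $B$ a standard Brownian bridge in $\mathbb R^k$, put
$$I_Q=\nu\int_0^1\omega_\rho(t)\,Q(B_t/\sqrt\nu)\,dt,\qquad\mathcal Z(Q)=\mathbb Ee^{I_Q}.$$

**Lemma 4.** *The kernel $b_Q$ belongs to $\mathcal K_d(\lambda,\ \sup\|D^2Q\|+C\sqrt a)$, and*
$$\Big|\log\frac{\mu^Q(y)}{g_1(y)}-\log\mathcal Z(Q)\Big|\le C(1+\nu a^{1/4}).$$

*Proof.* The first claim follows from $|\mathbf n|\le1$, $\|D\mathbf n\|\le a^{-1/2}$ and $\|D^2\mathbf n\|\le C/a$.

Since $|b_Q|\le C_2a^2$, equation (2.4) gives $|U_t-G_t|\le Ca^2\log\frac1{1-t}$. As $Py=0$, the process $B_t=-\sqrt d\,(1-t)PG_t$ is a standard Brownian bridge, and $PY_t=-(1-t)PU_t$. Thus
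$$|PY_t/a-B_t/\sqrt\nu|\le Ca,\qquad\big||U_t|-\omega_\rho(t)\big|\le(\Xi+Ca^2)(1-t)^{-3/4}.$$
With $p_t=\sqrt a/(1-t)$, we have $\mathbf n(Y_t)\cdot U_t=|U_t|^2/\sqrt{|U_t|^2+p_t^2}$. This differs from $|U_t|$ by at most $\min\{|U_t|,p_t\}$. Moreover,
$$\int_0^1\min\{\omega_\rho(t),p_t\}\,dt\le\int_0^1\sqrt{\omega_\rho(t)p_t}\,dt\le Ca^{1/4}.$$
Since $dA=\nu\int_0^1Q(PY_t/a)\,\mathbf n(Y_t)\cdot U_t\,dt$, we conclude that
$$|dA-I_Q|\le C\nu(\Xi+a^{1/4}),\qquad|I_Q|\le C\nu. \tag{4.4}$$

By (4.4) and Young's inequality, both $e^{dA}$ and $e^{I_Q}$ are at most $\exp(C\nu+d\,\Xi^2/8)$. Let $r=D(a+d^{-1/2})$. By Lemma 1, the event $\{\Xi>r\}$ contributes at most
$$C\exp\big(C\nu-D^2(\nu+1)/8\big)$$
to either expectation. For a large constant $D$ this is at most $\frac12\mathcal Z(Q)$, because $\mathcal Z(Q)\ge e^{-C\nu}$.

On $\{\Xi\le r\}$, (4.4) gives $|dA-I_Q|\le C(1+\nu a^{1/4})$, since $\nu d^{-1/2}=a\sqrt\nu\le1+a\nu$. The result follows from (2.6). ∎

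We take $Q$ to be a nearly critical quadratic plus a small perturbation. The quadratic makes excursions cheap in every direction of $\mathbb R^k$, and the perturbation rewards particular directions.

Fix a function $\varphi$ on $[0,\infty)$ with
$$\varphi(r)=r^2/2\ \text{ on }[0,2],\qquad0\le\varphi'(r)\le r,\qquad|\varphi''|\le1,\qquad\varphi'=0\ \text{ on }[6,\infty).$$
It may be chosen $C^\infty$, or $C^2$ and piecewise polynomial with rational coefficients. Call $\psi\in C^2(\mathbb R^k;[0,1])$ *admissible* if $|\nabla\psi|,\|D^2\psi\|\le C_3$. Here $C_3\ge1$ is an absolute constant, large enough for the two families of functions used below. For a small constant $c_1\in(0,1)$, set
$$Q_\psi(x)=m_1\varphi(|x|)+\alpha\psi(x),\qquad m_1=(1-c_1\delta)m_*,\qquad\alpha=\frac{\delta m_*}{2C_3}.$$
We write $Q_0$ for the case $\psi\equiv0$.

**Lemma 5.** *There are constants $c_1,c_2,C_4$ with the following property. Suppose that $\lambda\le\lambda_0$, $\delta\ge\delta_0$, $\delta\nu\ge C_4$ and $k\le c_2\delta\nu$. Then $b_{Q_\psi}\in\mathcal K_d(\lambda,m)$ for every admissible $\psi$. If in addition $\psi(v)=1$ for some unit vector $v$, then*
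$$\mu^{Q_\psi}(y)>16\,\mu^{Q_0}(y).$$

*Proof.* We have $|Q_\psi|,|\nabla Q_\psi|\le C_2$ and $\|D^2Q_\psi\|\le(1+\delta/2)m_*$, whereas $m\ge(1+\delta)m_*$. For small $\lambda_0$, Lemma 4 gives the first claim.

The quadratic form $\int\omega_\rho h^2$ on $H_0^1$ has trace $\int\omega_\rho(t)\,t(1-t)\,dt<\infty$. Its eigenvalues $\ell_i$ lie in $[0,1/m_*]$. Expand each coordinate of $B$ in an orthonormal eigenbasis, so that the coefficients are independent standard normal variables. Since $m_1<m_*$,
$$\mathcal Z(Q_0)\le\mathcal Z_*:=\mathbb E\exp\Big(\frac{m_1}2\int_0^1\omega_\rho|B_t|^2dt\Big)<\infty.$$

Let $\tilde{\mathbb P}$ be the law of $B$ tilted by this exponential. Under $\tilde{\mathbb P}$ the coefficients are independent centred normal variables with variances $(1-m_1\ell_i)^{-1}\le1/(c_1\delta)$. Equality holds for the eigenfunction $h_*$. By adding independent centred noise we can raise all the variances to $1/(c_1\delta)$. Jensen's inequality therefore gives
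$$\tilde{\mathbb E}\sup_t|B_t|^2\le\frac{Ck}{c_1\delta}.$$

Put $r=1/(4C_3)$. If $c_2$ is small in terms of $c_1$ and $r$, then $\tilde{\mathbb P}(\sup_t|B_t|\le r\sqrt\nu)\ge1/2$. This event is symmetric under $B\mapsto-B$. The Cameron–Martin formula and Jensen's inequality thus yield
$$\tilde{\mathbb P}\Big(\sup_t|B_t/\sqrt\nu-h_*(t)v|\le r\Big)\ge\frac12\exp\Big(-\frac{c_1\delta\nu}2\int_0^1h_*'^2\,dt\Big).$$

On the latter event $|B_t/\sqrt\nu|\le2$, where $Q_0$ is exactly quadratic. Also $\psi(B_t/\sqrt\nu)\ge1/2$ whenever $h_*(t)\ge1-r$. Hence
$$\frac{\mathcal Z(Q_\psi)}{\mathcal Z_*}\ge\frac12\exp\Big(\frac{\alpha\nu}2\int_{\{h_*\ge1-r\}}\omega_\rho\,dt-\frac{c_1\delta\nu}2\int_0^1h_*'^2\,dt\Big).$$
For small $c_1$ the right side is at least $\frac12e^{c\delta\nu}$. Lemma 4 now gives
$$\log\frac{\mu^{Q_\psi}(y)}{\mu^{Q_0}(y)}\ge c\delta\nu-C(1+\nu a^{1/4}).$$
Choose $\lambda_0$ so that $Ca^{1/4}\le c\delta_0/2$, and then take $C_4$ large. ∎

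**Theorem 4.** *Let $\lambda\le\lambda_0$, $\delta\ge\delta_0$ and $\delta\lambda^2d\ge C$. Every algorithm satisfying (4.1) makes at least $\exp(c\delta\lambda^2d)$ kernel evaluations on average for some kernel. This remains true if an evaluation returns all derivatives, and if the class is restricted to bounded $C^\infty$ kernels that do not depend on $z$.*

*Proof.* Let $k=\lfloor c_2\delta\nu\rfloor$. Take a $\frac12$-separated set $\mathcal V$ of unit vectors in $\mathbb R^k$ with $|\mathcal V|\ge e^{ck}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ that vanishes on $[1/25,\infty)$. The functions $\psi_v(x)=\chi(|x-v|^2)$, $v\in\mathcal V$, are admissible and have disjoint supports.

Run the algorithm on $b_{Q_0}$ and on $b_{Q_{\psi_v}}$ with the same random numbers. Since $\epsilon\le1/4$, each output lies between $1/2$ and $3/2$ times its true value with probability at least $3/4$. By Lemma 5 these two intervals are disjoint. So the two runs differ with probability at least $1/2$.

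They can differ only if the run on $b_{Q_0}$ evaluates the kernel at some $x$ with $Px/a\in\operatorname{supp}\psi_v$. One evaluation does this for at most one $v$. Summing over $v$, the run on $b_{Q_0}$ makes at least $|\mathcal V|/2$ evaluations on average. ∎

**The threshold.** We return to the variables of (1.1). For $T>T_c$ we have $\delta=1-(T_c/T)^{3/2}$, which lies between $1-T_c/T$ and $\frac32(1-T_c/T)$. Theorems 3 and 4 give the main result.

**Corollary 1.** *Consider (1.1) under the three assumptions listed in Section 1. Let*
$$T_c=\Big(\frac{m_*(\rho)}{M\sigma\sqrt d}\Big)^{2/3},$$
*and assume $LT\le\lambda_0(\rho,\delta_0)$.*

*(a) If $T\le(1-\delta_0)T_c$, then $\operatorname{comp}(\epsilon)\le C'(d/\epsilon)^C$.*

*(b) If $(1-\delta_0)T\ge T_c$, then*
$$c\,e^{cL^2d\,T(T-T_c)}\le\operatorname{comp}(\epsilon)\le C'(d/\epsilon)^C\,e^{CL^2d\,T(T-T_c)}.$$

When $\delta\lambda^2d$ is below the constant in Theorem 4, the lower bound in (b) holds because every algorithm has cost at least one.

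If $(1-\delta_0)T\ge T_c$ and $LT>\lambda_0$, the class contains the one with $L$ replaced by $\lambda_0/T$. Then $\operatorname{comp}(\epsilon)\ge c\exp(c\delta_0\lambda_0^2d)$. In particular, for any fixed positive $L,M,\sigma,T$, the cost grows at least exponentially with $d$.

**Explicit kernels.** The threshold persists when the algorithm can read a formula for the kernel. Call a kernel *explicit* if it is given by a formula built from rational constants, arithmetic operations, square roots, and piecewise polynomial functions of one variable with rational data.

We use the following form of the PCP theorem [9, Section 2.1]. Consider 3-CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some absolute $\gamma_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which no assignment satisfies more than a fraction $1-\gamma_0$ of the clauses.

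**Theorem 5.** *Fix positive rationals $L,M,\sigma,\rho,\tau$ with $\tau>(m_*/(M\sigma))^{2/3}$, and let $T=\tau d^{-1/3}$. Suppose that a randomised polynomial-time Turing machine, given an explicit kernel satisfying the assumptions of Section 1, returns $\mu_T(y)$ at $y=(\rho\sigma\sqrt{dT},0,\dots,0)$ within a factor $2$, with probability at least $3/4$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* Here $m=M\sigma\tau^{3/2}>m_*$ is fixed, so we may fix $\delta_0\le\delta$. Also $\lambda\to0$ as $d\to\infty$, and $\nu$ is a fixed multiple of $d^{1/3}$. Given a formula with $k$ variables, take $d=(Dk)^3$. For a large fixed integer $D$, the conditions on $\lambda$, $\nu$ and $k$ in Lemma 5 hold.

Let $\phi:\mathbb R\to[0,1]$ be a fixed $C^2$ piecewise polynomial that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. For $x\in\mathbb R^k$, set variable $i$ to true with probability $\phi(\sqrt k\,x_i)$, independently over $i$. Let $\operatorname{val}(x)$ be the expected fraction of satisfied clauses.

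This function is an average of $5k/3$ explicit terms. Each term involves three coordinates, and each coordinate occurs in five terms. So each first partial derivative is $O(k^{-1/2})$, and the absolute row sums of the Hessian are $O(1)$. Consequently
$$\psi(x)=\phi\Big(1-\frac{2(1-\operatorname{val}(x))}{\gamma_0}\Big)$$
is admissible.

If the formula is satisfiable, then $\psi(v)=1$ at the unit vector $v\in\{\pm k^{-1/2}\}^k$ that encodes a satisfying assignment. Lemma 5 gives $\mu^{Q_\psi}(y)>16\,\mu^{Q_0}(y)$. If no assignment satisfies more than a fraction $1-\gamma_0$ of the clauses, then $\psi\equiv0$ and the two densities are equal.

A slight adjustment of $c_1,C_2,C_3$ makes $m_1,\alpha,a$ rational. After the scaling is undone, both kernels are explicit and can be written down in polynomial time. Estimates of the two densities within a factor $2$ have ratio greater than $4$ in the first case and at most $4$ in the second. Taking medians of a constant number of runs, we distinguish the two cases with bounded error. ∎

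## 5 Conclusions

For additive noise, a deterministic starting point and small $LT$, the eigenvalue (1.3) decides whether McKean–Vlasov densities can be evaluated pointwise at polynomial cost. Below it, the density reduces to a log-concave integral. Above it, the logarithm of the optimal cost is of order $L^2d\,T(T-T_c)$, up to logarithmic terms, and Algorithm 1 attains this order. Expectations remain computable at polynomial cost on both sides.

The lower bounds concern the worst kernel at a prescribed point. They do not apply to integrated errors, or to subclasses such as gradient drifts or models with the uniform coefficient decay assumed in [3]. We have not optimised the degree of the polynomial bound, which is large. The window $T/T_c\to1$ and state-dependent noise are not treated here.
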